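# Learning Long Cooling Schedules from Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum, Dan and Seddighin showed that $\tilde O(\sqrt m)$ sampled instances suffice to learn a near-optimal cooling schedule of length $m$ for simulated annealing, and that $\tilde\Omega(m^{1/3})$ may be necessary. Since $m$ is the running time of the search, both quantities can be far larger than the instances themselves.

We show that on undirected search graphs the dependence on $m$ is only polylogarithmic once the instance size is taken into account. If the graphs have at most $2^k$ arcs and energies in $\{1,\dots,e_{\max}\}$, then $\tilde O(\min\{e_{\max}\sqrt k,\ k\sqrt{e_{\max}}\}/\varepsilon^2)$ samples suffice for additive error $\varepsilon$. No mixing assumption is made. For arbitrary directed search graphs we determine the sample complexity, up to logarithmic factors, in terms of $m$, $e_{\max}$, $k$, $\varepsilon$ and the number of asymmetric moves a walk can make.

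## 1 Introduction

Simulated annealing (SA) [5] is a local search that sometimes accepts a worsening move. How often it does so is governed by a non-increasing sequence of temperatures, the *cooling schedule*. Good schedules depend on the application, so it is natural to learn one from typical instances.

Blum, Dan and Seddighin [3] studied this task in the framework of Gupta and Roughgarden [4]. Their main theorem is that $\tilde O_\varepsilon(\sqrt m)$ instances suffice for schedules of length $m$. They also proved a lower bound of $\tilde\Omega(m^{1/3})$, and Balcan et al. [2] raised the question of matching it.

The lower bound seems to say that a longer search always needs polynomially more training data. We show that this is false for the usual form of SA, in which every move can be undone. For SAT with $v$ variables, $O(v)$ clauses and single-variable flips, $v^{3/2}\,\mathrm{polylog}(mv/\varepsilon)/\varepsilon^2$ samples suffice for every $m$. This is polynomial in $v$ even when the search runs for exponentially many steps.

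### 1.1 The Learning Problem

We use the model of [3]. An instance $I$ consists of a finite directed multigraph on a node set $V$, energies $H:V\to\{1,\dots,e_{\max}\}$, an initial distribution, and a set of acceptable nodes. There are $\mathrm{arc}(x,y)$ arcs from $x$ to $y$. Loops are allowed, and $\deg(x)=\sum_y\mathrm{arc}(x,y)\ge1$.

A step from $x$ at temperature $t=1/\beta$ proposes a uniformly random outgoing arc $(x,y)$. The move is accepted with probability $e^{-\beta\Delta}$, where $\Delta=(H(x)-H(y))_+$. Otherwise the walk stays at $x$. The *score* of a schedule $\infty\ge t_1\ge\dots\ge t_m\ge0$ is the probability that the final node is acceptable.

The learner receives $n$ independent instances from an unknown distribution $\mathcal D$. It must output an *$\varepsilon$-optimal* schedule, meaning one whose expected score under $\mathcal D$ is within $\varepsilon$ of the best.

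Call a move $x\to y$ *unbalanced* if $\mathrm{arc}(x,y)\ne\mathrm{arc}(y,x)$. For $k\ge1$, let $\mathcal I(e_{\max},k,r)$ be the class of instances that have at most $2^k$ arcs, and in which every directed walk of length at most $m$ makes at most $r$ unbalanced moves.

Every instance lies in such a class with $r\le m$. Undirected search graphs have $r=0$. If SA is to stop at the first acceptable node, we replace the arcs leaving acceptable nodes by loops, which increases $r$ by at most one.

### 1.2 Our Results and Techniques

Throughout the paper,
$$h=\min\{k,e_{\max}\},\qquad R=e_{\max}+(r+1)k,\qquad d=\min\{m^{1/3},\,h\sqrt R\}.$$
Tildes hide powers of $\log(me_{\max}/\varepsilon)$. The letter $C$ denotes absolute constants that may change between occurrences.

**Theorems 3.2 and 4.5, restated informally.** *The sample complexity of learning an $\varepsilon$-optimal schedule over $\mathcal I(e_{\max},k,r)$ is $\tilde O(d/\varepsilon^2)$. It is $\tilde\Theta(d/\varepsilon^2)$ whenever $e_{\max}\ge2$, $k\ge C\log m$ and $\varepsilon\le1/20$.*

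| Search graphs | Upper bound in [3] | This paper |
|---|---|---|
| undirected | $\tilde O(\sqrt m)$ | $\tilde\Theta(\min\{m^{1/3},\ e_{\max}\sqrt k,\ k\sqrt{e_{\max}}\})$ |
| arbitrary | $\tilde O(\sqrt m)$ | $\tilde\Theta(\min\{m^{1/3},\ \min\{k,e_{\max}\}\sqrt{e_{\max}+(r+1)k}\})$ |

*Table 1: Sample complexity for constant $\varepsilon$.*

The upper bound is attained by the empirically best schedule. We do not address the time needed to find that schedule, and we have not optimized the logarithmic factors.

**Step 1: Short schedules.** The term $m^{1/3}$ is the easy part of the upper bound, and we need it only when $m\le(h\sqrt R)^3$. In Section 2 we view SA as threshold accepting with random thresholds (compare [1]). We then apply the PAC-Bayes argument [8, 7], using a mixture over a net as the prior, as in [13].

**Step 2: A lower bound for all parameters.** The hard instances of [3] balance arc multiplicities against energy along a path, so that the path reacts to one particular temperature. In Section 3 we use this idea inside a larger construction. A gate waits for a given range of temperatures, a clock then waits for a given time, and a sequence of coins measures the temperature at that time. Each coin has sensitivity of order $h$. Forcing the walk forward from one component to the next uses up energy, graph size or an unbalanced move, so about $R$ components are available. This gives about $h\sqrt R$ independently readable bits.

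**Step 3: From polynomial to polylogarithmic.** Our main contribution, in Section 4, is that no instance can do better. We cut a trajectory into *epochs* according to a potential function. Within an epoch, the walk is a reversible chain whose initial density is at most polynomially large relative to equilibrium. We show that such a chain responds only mildly to a change of temperature, with logarithmic dependence on its duration. Cooling makes the potential nearly monotone, so only $O(R)$ epochs end for a reason other than a change of temperature.

This yields a bound on the second derivatives of the score. We then round temperatures *randomly* to a grid. The first-order error cancels, and a grid of size $\tilde O(h\sqrt R)$ is enough.

Perturbation bounds for Markov chains commonly assume a convergence rate (see [9]), which is not available here. Our epoch estimate instead adapts the forward and backward entropy argument that Sağlam [11] used to compare a reversible walk at times $t$ and $t+2$. The near-monotonicity of the potential is a form of the integral fluctuation theorem [12]. The principle that dissipation limits response appears, for currents in Markov networks, in [10].

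## 2 Discretization and Sample Complexity

Let $0<\varepsilon\le1$, $M=\lceil10me_{\max}/\varepsilon\rceil$ and $\Lambda=\ln M$. Clipping an inverse temperature to $[1/M,\Lambda]$ changes each acceptance probability by at most $e_{\max}/M$. Clipping a whole schedule therefore changes every score by at most $\varepsilon/10$.

We describe clipped schedules by $\theta_s=\ln\beta_s\in J=[-\Lambda,\ln\Lambda]$. Let $\mathcal S$ be the set of non-decreasing vectors in $J^m$, and let $f_I(\theta)$ be the score, which is a smooth function of $\theta$.

*Grid $i$* consists of $2^i+1$ equally spaced points of $J$, including both endpoints. Its spacing is at most $2\Lambda2^{-i}$. Let $\mathcal S_i\subset\mathcal S$ be the set of schedules with values in grid $i$. Such a schedule is determined by how often it uses each value, so
$$\ln|\mathcal S_i|\le 2^i\ln(m+1)\le\Lambda2^i. \tag{1}$$

For a sample $I_1,\dots,I_n$, put $\mathrm{dev}(\theta)=\frac1n\sum_jf_{I_j}(\theta)-\mathbb E_{I\sim\mathcal D}f_I(\theta)$. As a warm-up we give the bound that we use for short schedules.

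**Lemma 2.1.** *For every $\mathcal D$, we have $\mathbb E\sup_{\mathcal S}|\mathrm{dev}|\le C\sqrt{\Lambda^2m^{1/3}/n}$.*

**Proof.** Under $\mathbb P_\theta$, let $Z_1,\dots,Z_m$ be independent exponential variables with rates $e^{\theta_s}$. SA can be run by accepting the proposal at step $s$ exactly when $\Delta\le Z_s$. Hence $f_I(\theta)=\mathbb E_{\mathbb P_\theta}g_I(Z)$ for a function $g_I$ with values in $[0,1]$ that does not depend on $\theta$.

For $u\ge0$, the relative entropy of the exponential law of rate $\beta$ with respect to that of rate $\beta e^{-u}$ is $u+e^{-u}-1\le u^2/2$. Choose $i$ with $m^{1/3}\le2^i<2m^{1/3}$, and let $\mathbb P_*$ be the average of $\mathbb P_{\theta'}$ over $\theta'\in\mathcal S_i$. Rounding $\theta$ down to the grid and using (1) gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_*)\le2m\Lambda^24^{-i}+\Lambda2^i\le C\Lambda^2m^{1/3}.$$
Let $G(Z)=\frac1n\sum_jg_{I_j}(Z)-\mathbb E_Ig_I(Z)$. For $\kappa>0$, the variational formula for relative entropy gives
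$$\kappa\sup_{\mathcal S}|\mathrm{dev}|\le C\Lambda^2m^{1/3}+\ln\mathbb E_{\mathbb P_*}(e^{\kappa G}+e^{-\kappa G}).$$
By Jensen's inequality and Hoeffding's lemma, the last term has expectation at most $\ln2+\kappa^2/(8n)$. Optimizing $\kappa$ proves the lemma. ∎

Both remaining sections use the following fact. Let $P_\beta$ be the transition matrix of SA, and let $P^\circ_\beta$ be $P_\beta$ with the entries of unbalanced moves set to zero. Define the unnormalized measure $\pi_\beta(x)=\deg(x)e^{\beta H(x)}$.

**Observation 2.2.** *If $\beta\le\beta_1\le\dots\le\beta_s\le\beta'$, then $\pi_\beta P^\circ_{\beta_1}\cdots P^\circ_{\beta_s}\le\pi_{\beta'}$ pointwise. This also holds for real arc weights and nonnegative energies.*

**Proof.** For a balanced pair $x\ne y$, the *conductance* $\pi_\beta(x)P_\beta(x,y)=\mathrm{arc}(x,y)e^{\beta\min\{H(x),H(y)\}}$ is symmetric in $x$ and $y$. Hence $\pi_\beta P_\beta^\circ\le\pi_\beta$. Also, $\pi_\beta$ is non-decreasing in $\beta$. ∎

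## 3 Lower Bound

We first construct instances that read independent bits from a schedule.

**Lemma 3.1.** *Let $m\ge C$, $e_{\max}\ge2$ and $k\ge C\log m$. There are instances $I_1,\dots,I_Q\in\mathcal I(e_{\max},k,r)$, where $Q\ge1$ and $Q=\Omega(d/\log^{3/2}m)$, with the following property. For every $z\in\{0,1\}^Q$, some schedule has score within $0.1$ of $z_j$ on $I_j$ for all $j$.*

**Proof.** Choose a large constant $C_0$, then a small constant $c$, and then the constant $C$ of the statement. Put
$$g=\lceil3\log_2m\rceil,\qquad u=\max\{1,\lfloor c\min\{h,m^{1/3}\}\rfloor\},\qquad A=\lceil u/g\rceil,$$
$$B=\lfloor c\min\{\sqrt{R/g},\,m^{1/3}/u\}\rfloor,\qquad N=10^6B^2,\qquad\tau=C_0u^2N.$$
These choices give
$$B\ge1,\qquad AB\tau\le m,\qquad 2N+1\le R/(4g),\qquad Q:=AB=\Omega(d/g^{3/2}).$$

*The schedules.* Index the bits by pairs $(a,b)$ with $0\le a<A$ and $0\le b<B$. In lexicographic order, give each pair a *slot* of $\tau$ steps. The slots with first coordinate $a$ form *window $a$*. In slot $(a,b)$ use the inverse temperature
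$$\beta_a+\frac{b+z_{ab}}{Bu},\qquad\text{where }\beta_a=1+\frac{ag}u\in[1,2].$$
Use $\beta=3$ in any remaining steps. This sequence is non-decreasing, so it defines a cooling schedule.

*The gadgets.* Fix $(a,b)$. For now we use undirected edges with real weights. A *ridge* is a path of $2u+2$ edges whose nodes have energies
$$0,1,\dots,u,u,\dots,1,0,0.$$
An edge whose lower endpoint has energy $i$ gets weight $e^{-\beta_ai}$. At inverse temperature $\beta_a+\gamma$, its conductance is $e^{\gamma i}$. There are three gadgets.

- A *gate* is a ridge, with its entry at the first node and its exit at the last.
- A *delay* has an entry with a loop of weight $\lfloor(b+\frac12)\tau/N\rfloor$, and a unit edge to its exit. Both nodes have energy $0$.
- A *coin* consists of a ridge and a path of $2u+2$ unit edges at energy $0$. They share their first node, which is the entry. The far end of the ridge is the exit "heads", and the far end of the other path is the exit "tails".

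The instance is arranged in layers. The first layer is a gate, and the walk starts at its entry. Then come $N$ layers with one delay each, followed by $N$ layers of coins. A coin layer has one coin for each possible number of heads so far. The last layer has a node with a unit loop for each possible total.

Each exit is identified with the appropriate entry, or last-layer node, and is regarded as part of the later layer. Each entry thus meets at most two edges of the preceding layer.

*The junctions.* At each of the $2N+1$ junctions between layers, we suppress backward moves in one of three ways.

1. Multiply all weights in later layers by $2^g$.
2. Raise all energies in later layers by $g$.
3. Keep only the forward direction of the edges at this junction, and reset the weight scale of later layers to $1$.

We use type 3 at most $r$ times, and type 2 at most $\lfloor e_{\max}/(2g)\rfloor$ times. We use type 1 at most $\lfloor k/(2g)\rfloor$ times in each of the stretches delimited by type 3. As $k\ge8g$, this provides at least $R/(4g)$ junctions, which is enough.

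Finally, add $1$ to all energies. Multiply all weights by $2^ge^{2u}$ and round them up to obtain multiplicities. The rounding has relative error at most $2^{-g}$. The energies are at most $e_{\max}$, because $u\le\max\{1,e_{\max}/4\}$. The number of arcs is at most $m^{O(1)}e^{2u}2^{k/2}\le2^k$. Only moves across junctions of type 3 are unbalanced, and a walk crosses each such junction at most once. So the instance lies in $\mathcal I(e_{\max},k,r)$.

*The analysis.* Consider the ideal walk that uses the unrounded weights and rejects every move to an earlier layer. It can be coupled to agree with the true walk except with probability $O(m2^{-g})$. Within each gadget, the ideal walk is SA on that gadget with an extra loop of weight at most $2$ at the entry. The gate has no extra loop.

At inverse temperature $\beta_a+\gamma$ with $0\le\gamma\le1/u$, the edges of a gate or coin have conductances in $[1,e]$, and each node has $\pi_\beta(x)=O(1)$. The commute time between two nodes is the total weight times their effective resistance [6, Chapter 10]. Hence the expected time to reach an exit is $O(u^2)$ from any node.

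Before window $a$, the top edge of the gate has conductance at most $e^{1-g}$. The starting node has $\pi_\beta=1$. By Observation 2.2, the walk crosses the top edge before window $a$ with probability at most $me^{1-g}$.

From now on, measure time from the start of window $a$. By Markov's inequality, the walk leaves the gate by time $0.1\tau$ with probability at least $0.99$.

The times spent in the delays are independent geometric variables that do not depend on the temperature. Their sum has mean in $[(b+0.5)\tau,(b+0.6)\tau]$ and variance at most $B^2\tau^2/N$. By Chebyshev's inequality, with a further failure probability of at most $0.01$, the first coin is entered between times $(b+0.4)\tau$ and $(b+0.8)\tau$.

Now couple the walk with one that keeps the temperature of slot $(a,b)$ forever. With probability at least $0.99$, that walk completes all coins within $0.1\tau$ steps, and hence within the slot. Its coins are independent. Comparing the resistances of the two paths, each shows heads with probability
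$$p(\gamma)=\frac{2u+2}{2u+2+\varrho(\gamma)},\qquad\varrho(\gamma)=1+e^{-\gamma u}+2\sum_{i=0}^{u-1}e^{-\gamma i}.$$
On $[0,1/u]$ we have $\varrho\le2u+2$ and $-\varrho'\ge u^2/e$, so $p'\ge u/50$. The two values of $z_{ab}$ therefore give probabilities $p_0,p_1$ with $p_1-p_0\ge1/(50B)$.

Declare a last-layer node acceptable if it records at least $N(p_0+p_1)/2$ heads. By Chebyshev's inequality this test recovers $z_{ab}$ with probability at least $0.99$. The failure probabilities sum to less than $0.1$. ∎

**Theorem 3.2.** *Let $m\ge C$, $e_{\max}\ge2$, $k\ge C\log m$ and $\varepsilon\le1/20$. Suppose a learner outputs an $\varepsilon$-optimal schedule with probability at least $2/3$ for every distribution on $\mathcal I(e_{\max},k,r)$. Then it uses $\Omega\big(d/(\varepsilon^2\log^{3/2}m)\big)$ samples.*

**Proof.** We use Assouad's method. Let $\bar I_j$ be $I_j$ with its acceptable set complemented. Let $\alpha=10\varepsilon$, and let $\sigma\in\{\pm1\}^Q$ be uniformly random. The distribution $\mathcal D_\sigma$ picks $j$ uniformly and returns $I_j$ with probability $(1+\alpha\sigma_j)/2$, and $\bar I_j$ otherwise.

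A schedule with score $s_j$ on $I_j$ has expected score $\frac12+\alpha G$, where $G=\frac1Q\sum_j\sigma_j(s_j-\frac12)$. By Lemma 3.1 some schedule has $G\ge0.4$. So every $\varepsilon$-optimal schedule has $G\ge0.3$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then $\mathrm{KL}(\mathcal D_\sigma\|\mathcal D_{\sigma'})\le3\alpha^2/Q$. By Pinsker's inequality, the learner's output has $\mathbb EG\le\sqrt{n\alpha^2/Q}$. If $n\le10^{-4}Q/\alpha^2$, then Markov's inequality for $G+\frac12\ge0$ gives $\Pr[G\ge0.3]\le0.51/0.8<2/3$. ∎

## 4 Improved Upper Bound

Let $\psi(s)=s\ln s$ and $\chi(s,t)=(s-t)^2/\max\{s,t\}$, with $\psi(0)=\chi(0,0)=0$. The next two statements are proved in Appendix A.

**Observation 4.1.**

(i) *If $Z$ takes values in $[0,1]$ and has mean $s$, then $\mathbb E\chi(s,Z)\le2(\mathbb E\psi(Z)-\psi(s))$.*

(ii) *For $s,s',t,t'\ge0$, we have $|s-s'||t-t'|\le2t\,\chi(s,s')+2\max\{s,s'\}\chi(t,t')$.*

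The following lemma controls one epoch. It is important that its bounds are relative to $F(0)$.

**Lemma 4.2.** *Let $V$ be finite and $D\subseteq V$. Let $c_z(x,y)$ be symmetric weights on $V$ that are holomorphic for $|z|\le1$, are nonnegative for real $z$, and satisfy $|c_z-c_0|\le c_0/10$. For $x\in D$, put $\pi_z(x)=\sum_yc_z(x,y)$, assume $\pi_0(x)>0$, and put $P_z(x,y)=c_z(x,y)/\pi_z(x)$. Let $S_z$ be the restriction of $P_z$ to $D\times D$.*

*Let $\lambda$ be a measure on $D$ with $0\le\lambda\le W\pi_0/\pi_0(D)$. Let $\phi:V\to[0,1]$, let $T\ge0$ be an integer, and put $F(z)=\lambda S_z^TP_z\phi$. Then for every $\ell\ge2+\ln(T+1)$,*
$$|F'(0)|\le C\ell^2\big(F(0)+We^{-\ell}\big),\qquad|F''(0)|\le C\ell^5\big(F(0)+We^{-\ell}\big).$$

For the next two lemmas, fix an instance in $\mathcal I(e_{\max},k,r)$ and assume $k\le m$.

**Lemma 4.3.** *Split the $m$ steps into $p$ nonempty consecutive blocks. Let $f(\theta_1,\dots,\theta_p)$ be the score when block $j$ uses inverse temperature $\beta_j=e^{\theta_j}$. At every point of $J^p$ with $\theta_1\le\dots\le\theta_p$,*
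$$\sum_{j=1}^p|\partial_j^2f|\le C\Lambda^7h^2(R+\sqrt p).$$

**Proof.** Fix the point. All expectations refer to the walk $X_0,\dots,X_m$ at this point, and the sets defined below stay fixed when we differentiate.

*Part 1: There are few epochs.* Let $\mu_s$ be the law of $X_s$, and define
$$\bar\mu=2^{-k}\deg+\sum_{s=0}^m\mu_s,\qquad\Phi_j=\ln\frac{\bar\mu}{\pi_{\beta_j}}=\ln\frac{\bar\mu}{\deg}-\beta_jH.$$
We have $\bar\mu(V)\le M$ and
$$-k\le\ln(\bar\mu/\deg)\le\Lambda. \tag{2}$$
So the values of all the $\Phi_j$ lie in one interval of length $k+\Lambda(e_{\max}+1)$.

Cut block $j$ into consecutive epochs as follows. An epoch that starts at $x$ has *level* $l=\lfloor\Phi_j(x)\rfloor$ and *domain*
$$D=\{y:|\Phi_j(y)-l|\le6\Lambda\}.$$
It ends when the walk leaves $D$, makes an unbalanced move, or reaches the end of the block. Let $N_j$ be the number of epochs in block $j$, and let $N=\sum_j(N_j-1)$. We claim that
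$$\mathbb EN^2\le CR^2. \tag{3}$$

A *checkpoint* is a pair $(j,s)$, where $s$ is a time in block $j$, both endpoints included. Its potential is $\Phi_j(X_s)$. There are at most $2m$ checkpoints. For a checkpoint $(j,s)$ and a later one $(j',s')$, Observation 2.2 and $\mu_s\le\bar\mu$ give
$$\mathbb E\big[e^{\Phi_{j'}(X_{s'})-\Phi_j(X_s)};\ \text{no unbalanced move in between}\big]\le\sum_y\pi_{\beta_{j'}}(y)e^{\Phi_{j'}(y)}\le M.$$
By Markov's inequality and a union bound, both of the following hold with probability at least $1-2M^{-2}$.

- The potential rises by at most $5\Lambda$ between any two checkpoints that are not separated by an unbalanced move.
- No move with $\beta\Delta>5\Lambda$ is accepted.

Assume they hold. Mark every unbalanced move, and mark each of the $N^*$ epochs that end by leaving their domain through a balanced move. The marked time intervals do not overlap.

A marked epoch cannot leave its domain upward, since $6\Lambda-1>5\Lambda$. So it lowers the potential by more than $6\Lambda$. By (2), an unbalanced move raises the potential by at most $k+6\Lambda$. Between consecutive marked intervals the potential rises by at most $5\Lambda$. Therefore
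$$6\Lambda N^*-5\Lambda(N^*+r)-r(k+6\Lambda)\le k+\Lambda(e_{\max}+1),$$
and $N\le N^*+r\le CR$. Since $N\le m$ always, (3) follows.

*Part 2: One epoch.* Fix $j$, and let primes on kernels and measures denote derivatives in $\theta_j$. Put $w=14\Lambda h$. By (2), any two nodes in the same domain satisfy
$$\beta_j|H(x)-H(y)|\le\min\{k+13\Lambda,\ \Lambda e_{\max}\}\le w. \tag{4}$$

Call a move *steep* if $\beta_j\Delta>w$. The first two derivatives of an acceptance probability are $O(1)$ for every move, and $O(M^{-7})$ for steep moves. We hold the acceptance probabilities of steep moves constant as $\theta_j$ varies. This changes $\partial_j^2f$ by $O(m^2M^{-7})$, which we may ignore.

Let $Y_0,Y_1,\dots$ be the pairs (time, node) at the successive epoch boundaries of block $j$, stopped at the end of the block. They form a Markov chain. Let $K$ be its kernel, and put
$$\zeta=M^{-5},\qquad L_1=Cw\Lambda^2,\qquad L_2=Cw^2\Lambda^5.$$
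Let $\lambda$ be a signed measure with $|\lambda(s,x)|\le\mu_s(x)$, and let $U_0,U_1$ take values in $[0,1]$. We claim that for $\nu=1,2$,
$$|\lambda K^{(\nu)}U_1|\le L_\nu\Big(\sum_{Y,\tilde Y}|\lambda(Y)|\,K(Y,\tilde Y)\,|U_1(\tilde Y)-U_0(Y)|+\zeta\Big). \tag{5}$$

First suppose $\lambda\ge0$, and let $\phi$ take values in $[0,1]$. States at the end of the block contribute no derivative. Split the rest of $\lambda K\phi$ into at most $M^4$ terms according to the starting time, level and duration of the epoch. We check that Lemma 4.2 applies to each term.

Redirect unbalanced moves to copies of their targets outside $D$. Let $H_*$ be the energy of some node of $D$, and let $\beta(z)=\beta_je^{z/(C_1w)}$ for a large constant $C_1$. For $x\in D$, define
$$c_z(x,y)=\deg(x)\,e^{\beta(z)(H(x)-H_*)}P_{\beta(z)}(x,y).$$
By (4) no move inside $D$ is steep, so $c_z$ is symmetric on $D\times D$. Extend it symmetrically, with value zero between nodes outside $D$.

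For complex $|z|\le1$, the exponential factor and all acceptance probabilities have relative change $O(1/C_1)$. So do the rejection probabilities, because for $s\ge0$ and complex $|v|\le\frac12$,
$$\Big|\frac{d}{dv}e^{-se^v}\Big|\le2se^{-s/2}\le2(1-e^{-s}).$$
Thus $|c_z-c_0|\le c_0/10$.

At level $l$ we have $\lambda(s,\cdot)\le\bar\mu\le e^{l+1}\pi_{\beta_j}$ and $\pi_{\beta_j}(D)\le e^{-l}M^7$. So we may take $W=M^8$. Applying Lemma 4.2 with $\ell=18\Lambda$ and summing the terms gives
$$|\lambda K^{(\nu)}\phi|\le L_\nu(\lambda K\phi+\zeta/4). \tag{6}$$

The rows of $K^{(\nu)}$ sum to zero. So in $\lambda K^{(\nu)}U_1$ we may replace $U_1(\tilde Y)$ by
$$U_1(\tilde Y)-U_0(Y)=\int_0^1\big(\mathbf 1[U_0(Y)\le t<U_1(\tilde Y)]-\mathbf 1[U_1(\tilde Y)\le t<U_0(Y)]\big)\,dt.$$
Each indicator is a product of an indicator of $Y$ and an indicator of $\tilde Y$. Applying (6) to the corresponding restrictions of the positive and negative parts of $\lambda$ proves (5).

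*Part 3: Combining the epochs.* Let $\lambda_i=\lambda_0K^i$ be the law of $Y_i$, so that $\lambda_i(s,x)\le\mu_s(x)$. Let $U(s,x)$ be the probability of success from node $x$ at time $s$, at the fixed point. Then $KU=U$ at that point. Neither $\lambda_0$ nor the success probability from the end of the block depends on $\theta_j$. Differentiating $f=\lambda_0K^mU$ therefore gives
$$\partial_j^2f=\sum_{i<m}\lambda_iK''U+2\sum_{1\le i<m}\lambda_i'K'U. \tag{7}$$
Put $\eta_{ji}=U(Y_{i+1})-U(Y_i)$. By (5),
$$|\lambda_iK''U|\le L_2(\mathbb E|\eta_{ji}|+\zeta). \tag{8}$$

For the second sum we bound $\lambda_i'$ in terms of $\lambda_i$. Take a set $G$ of states. Let $q=\lambda_i(G)$, and consider the martingale $Z_t=\Pr[Y_i\in G\mid Y_t]$ for $0\le t\le i$. We have $\lambda_i'(G)=\sum_{t<i}\lambda_tK'K^{i-t-1}\mathbf 1_G$, so (5) gives
$$|\lambda_i'(G)|\le L_1\Big(\sum_{t<i}\mathbb E|Z_{t+1}-Z_t|+m\zeta\Big).$$
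By Observation 4.1(i) and Jensen's inequality, $\sum_t\mathbb E\chi(Z_t,Z_{t+1})\le2q\ln(1/q)$. Also $\sum_t\mathbb E\max\{Z_t,Z_{t+1}\}\le2iq$. By Cauchy–Schwarz, the sum in the last display is at most $2q\sqrt{i\ln(1/q)}$. Hence
$$|\lambda_i'(G)|\le\Gamma_i\big(\lambda_i(G)+m\zeta\big),\qquad\text{where }\Gamma_i=CL_1\sqrt{i\Lambda}.$$

Apply this to the two sets $\{\pm\lambda_i'>\Gamma_i\lambda_i\}$. It follows that $\lambda_i'/\Gamma_i$ is a signed measure bounded in absolute value by $\lambda_i$, plus a remainder of $\ell_1$ norm at most $2m\zeta$. For the first part we use (5). For the remainder we use $|K'U|\le Cm$, which holds because an epoch has at most $m$ steps. This gives
$$|\lambda_i'K'U|\le CL_1^2\sqrt{i\Lambda}\,\big(\mathbb E|\eta_{ji}|+m^2\zeta\big). \tag{9}$$

Taken over all $j$ and $i$, the $\eta_{ji}$ are the increments of the $[0,1]$-valued martingale $U(s,X_s)$ between successive stopping times. So $\sum_{j,i}\mathbb E\eta_{ji}^2\le1$. Moreover, $\eta_{ji}=0$ for $i\ge N_j$. By Cauchy–Schwarz,
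$$\sum_{j,i}\mathbb E|\eta_{ji}|\le\sqrt{p+\mathbb EN},\qquad\sum_{j,i}\sqrt i\,\mathbb E|\eta_{ji}|\le\sqrt{\mathbb EN^2}.$$
Now sum (7) over $j$ and use (8), (9) and (3). We obtain
$$\sum_j|\partial_j^2f|\le CL_2\sqrt{p+R}+CL_1^2\sqrt\Lambda\,R\le C\Lambda^7h^2(R+\sqrt p).\qquad∎$$

We next define the random rounding. Let $\theta\in\mathcal S_i$ with $i\ge1$. For each value of $\theta$ that is not in grid $i-1$, toss an independent fair coin, and move all occurrences of this value one grid step up or down accordingly. The result $\theta^-$ is still non-decreasing, so $\theta^-\in\mathcal S_{i-1}$. Its law does not depend on the instance.

Choose $i_0$ with $\Lambda^7h\sqrt R\le2^{i_0}<2\Lambda^7h\sqrt R$.

**Lemma 4.4.** *For $i>i_0$ and $\theta\in\mathcal S_i$, we have $|f_I(\theta)-\mathbb Ef_I(\theta^-)|\le C\,2^{-3(i-i_0)/2}$.*

**Proof.** The schedule $\theta$ has $p\le\min\{m,2^i+1\}$ maximal constant blocks. Let $\kappa\le2\Lambda2^{-i}$ be the spacing of grid $i$. Let each value that is to be rounded follow an independent Brownian motion, stopped when it has moved by $\pm\kappa$. The values stay in $J$ and stay weakly ordered, and their final law is that of $\theta^-$.

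Each stopping time has an exponential tail on the scale $\kappa^2$. So the largest has expectation at most $C\kappa^2\ln(p+1)\le C\Lambda^34^{-i}$. By Itô's formula and Lemma 4.3,
$$|f_I(\theta)-\mathbb Ef_I(\theta^-)|\le C\Lambda^{10}h^24^{-i}(R+2^{i/2}).$$
We have $\Lambda^{10}h^2R\le4^{i_0}$. Since $R\ge h$, we also have $\Lambda^{10}h^2\le2^{3i_0/2}$. The lemma follows. ∎

**Theorem 4.5.** *Let $\mathcal D$ be a distribution on $\mathcal I(e_{\max},k,r)$, let $0<\varepsilon,\delta\le1$, and let*
$$n\ge\frac{C}{\varepsilon^2}\Big(\Lambda^8\min\Big\{m^{1/3},\ \min\{k,e_{\max}\}\sqrt{e_{\max}+(r+1)k}\Big\}+\ln\frac1\delta\Big),$$
*where $\Lambda=\ln\lceil10me_{\max}/\varepsilon\rceil$. With probability at least $1-\delta$, every cooling schedule of length $m$ has empirical score within $\varepsilon/2$ of its expected score. In that event, the empirically best schedule is $\varepsilon$-optimal.*

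**Proof.** We show that $\mathbb E\sup_{\mathcal S}|\mathrm{dev}|\le C\sqrt{\Lambda^8d/n}$. If $d=m^{1/3}$, this follows from Lemma 2.1. Otherwise $d=h\sqrt R<m^{1/3}$, and in particular $k\le m$.

Put $E_i=\mathbb E\max_{\mathcal S_i}|\mathrm{dev}|$. Hoeffding's lemma and (1) give $E_{i_0}\le C\sqrt{\Lambda2^{i_0}/n}$. For $i>i_0$ and $\theta\in\mathcal S_i$, write
$$f_I(\theta)=\mathbb Ef_I(\theta^-)+\big(f_I(\theta)-\mathbb Ef_I(\theta^-)\big).$$
As a function of $I$, the first term is a convex combination of scores of schedules in $\mathcal S_{i-1}$. The second term ranges over at most $|\mathcal S_i|$ functions, each bounded as in Lemma 4.4. Hence
$$E_i\le E_{i-1}+C\,2^{-3(i-i_0)/2}\sqrt{\Lambda2^i/n}=E_{i-1}+C\,2^{-(i-i_0)}\sqrt{\Lambda2^{i_0}/n}.$$
The sets $\mathcal S_i$ increase to a dense subset of $\mathcal S$, and $\mathrm{dev}$ is continuous. Summing over $i$ proves the claimed bound.

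By McDiarmid's inequality, $\sup_{\mathcal S}|\mathrm{dev}|\le\varepsilon/4$ with probability at least $1-\delta$. Passing from clipped to arbitrary schedules adds at most $\varepsilon/5$. ∎

For SAT with $v$ variables and $O(v)$ clauses, we have $k=v+\log_2v$, $e_{\max}=O(v)$ and $r=0$. So $d=O(v^{3/2})$, as claimed in the introduction.

## A Omitted Proofs of Section 4

**Proof of Observation 4.1.** (i) The case $s=0$ is trivial. Otherwise, $\psi''(t)=1/t$ gives $\psi(t)-\psi(s)-\psi'(s)(t-s)\ge\chi(s,t)/2$. Take expectations with $t=Z$.

(ii) If $t'>2t$, then $|t-t'|\le2\chi(t,t')$, and we use $|s-s'|\le\max\{s,s'\}$. Otherwise $\max\{t,t'\}\le2t$, so the left side is at most $\sqrt{2t\chi(s,s')\cdot\max\{s,s'\}\chi(t,t')}$. Apply the AM–GM inequality. ∎

**Proof of Lemma 4.2.** By rescaling $c$ and $\lambda$, we may assume $\pi_0(D)=1/2$ and $W=1/4$, so that $\lambda\le\pi_0/2$. Put $\xi=e^{-\ell}$. Functions on $D$ are extended by zero, and unlabelled sums run over $x,y\in V$.

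In the first three parts, fix a real $z$ with $|z|\le1/2$ and drop it from the notation. Then $\pi(D)\le1$, and $S$ is self-adjoint for $\langle f,g\rangle=\sum_{x\in D}\pi(x)f(x)g(x)$.

*Part 1: Entropy bounds.* For any $\rho,u:D\to[0,1]$, put $\rho_i=S^i\rho$, $u_j=S^ju$ and $q_t=\langle\rho,S^tu\rangle$. Define
$$A_{i,j}=\sum c(x,y)\,u_j(y)\,\chi(\rho_{i+1}(y),\rho_i(x)),\qquad B_{i,j}=\sum c(x,y)\,\rho_i(x)\,\chi(u_{j+1}(x),u_j(y)).$$
By Observation 4.1(i),
$$\tfrac12A_{i,j}\le\langle\psi(\rho_i),u_{j+1}\rangle-\langle\psi(\rho_{i+1}),u_j\rangle.$$
Summed over $i+j=t-1$, the right side telescopes to at most $-\langle\psi(\rho_t),u\rangle$. By Jensen's inequality this is at most $q_t\ln(1/q_t)$. The same argument applies to $B$, so
$$\sum_{i+j=t-1}(A_{i,j}+B_{i,j})\le4q_t\ln(1/q_t)\le4\ell(q_t+\xi). \tag{10}$$

*Part 2: Shifting time by two steps.* Let $i+j=t-1$ with $j\ge2$. For $y\in D$ we have $\sum_xc(x,y)(u_{j-1}(x)-u_j(y))=0$. Therefore
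$$q_{t-2}-q_t=\sum c(x,y)\big(\rho_i(x)-\rho_{i+1}(y)\big)\big(u_{j-1}(x)-u_j(y)\big).$$
By Observation 4.1(ii), the pairs with $\rho_i(x)\le2\rho_{i+1}(y)$ contribute at most $2A_{i,j}+4B_{i+1,j-1}$ in absolute value.

For the other pairs, $|\rho_i(x)-\rho_{i+1}(y)|\le2\chi(\rho_{i+1}(y),\rho_i(x))$. For these we use
$$|u_{j-1}(x)-u_j(y)|\le u_j(y)+u_{j-2}(y)+|u_{j-1}(x)-u_{j-2}(y)|.$$
The first two terms contribute at most $2A_{i,j}+2A_{i,j-2}$. By Observation 4.1(ii), the third contributes at most $2A_{i,j-2}+2B_{i,j-2}$.

Summing over $i$ and using (10) gives $(t-2)|q_{t-2}-q_t|\le C\ell(q_t+q_{t-2}+\xi)$. For $t\ge C_2\ell$, with $C_2$ a large constant, this implies
$$|q_{t-2}-q_t|\le\frac{C\ell}t(q_t+\xi). \tag{11}$$

*Part 3: The first derivative.* Now take $\rho=\lambda/\pi$ and $u=P\phi$, so that $F=q_T$. Let $\gamma=\partial_z\ln c$, with $\gamma=0$ where $c=0$. This function is symmetric, and $|\gamma|\le1$ by Cauchy's estimate. We have
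$$P'(x,y)=P(x,y)\Big(\gamma(x,y)-\sum_{y'}P(x,y')\gamma(x,y')\Big).$$
Hence $F'=\lambda S^TP'\phi+\sum_{i<T}F_i$, where, with $j=T-1-i$,
$$F_i=\lambda S^iS'S^ju=\sum c(x,y)\gamma(x,y)\rho_i(x)\big(u_j(y)-u_{j+1}(x)\big).$$
Since $|P'|\le2P$, each of these $T+1$ terms is at most $2F$ in absolute value. We use this bound for the last $O(\ell)$ terms, and group the others into consecutive pairs with $j\ge C_2\ell$.

Exchanging $x$ and $y$ in $F_{i+1}$ gives
$$\begin{aligned}F_i+F_{i+1}=\sum c(x,y)\gamma(x,y)\Big[&\min\{\rho_i(x),\rho_{i+1}(y)\}\big(u_{j-1}(x)-u_{j+1}(x)\big)\\&+\big(\rho_i(x)-\rho_{i+1}(y)\big)_+\big(u_j(y)-u_{j+1}(x)\big)\\&+\big(\rho_{i+1}(y)-\rho_i(x)\big)_+\big(u_{j-1}(x)-u_j(y)\big)\Big].\end{aligned}$$
By Observation 4.1(ii), the last two lines contribute at most $4A_{i,j}+2B_{i,j}+2B_{i+1,j-1}$ in absolute value.

The first line contributes at most $\langle\rho_i,|u_{j-1}-u_{j+1}|\rangle$. Split $\rho_i$ into two parts according to the sign of $u_{j-1}-u_{j+1}$. Apply (11) with $t=j+1$ to each part in place of $\rho$. This bounds the contribution by $C\ell(F+\xi)/j$.

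Summing over the pairs and using (10) and $\ln(T+1)\le\ell$, we obtain
$$|F'(z)|\le C\ell^2(F(z)+\xi)\qquad\text{for real }|z|\le\tfrac12. \tag{12}$$

*Part 4: The second derivative.* We first bound $F$ for complex $|z|\le1$. Let $\|\cdot\|$ be the norm of $L^2(D,\pi_0)$. For $f:D\to\mathbb C$, put $\mathcal E_z^\pm=\frac12\sum c_z(x,y)|f(x)\pm f(y)|^2$. For complex $\omega$ with $|\omega|>1$, the symmetry of $c_z$ gives
$$2\sum_{x\in D}\pi_z(x)\overline{f(x)}\,\big((\omega-S_z)f\big)(x)=(\omega-1)\mathcal E_z^++(\omega+1)\mathcal E_z^-.$$
The angle between $\omega-1$ and $\omega+1$ is acute. Also $|\mathcal E_z^\pm-\mathcal E_0^\pm|\le\mathcal E_0^\pm/10$ and $\mathcal E_0^++\mathcal E_0^-=2\|f\|^2$. So the right side has modulus at least
$$(2^{-1/2}-0.1)\big(|\omega-1|\mathcal E_0^++|\omega+1|\mathcal E_0^-\big)\ge1.2(|\omega|-1)\|f\|^2.$$
The left side has modulus at most $2.2\|f\|\,\|(\omega-S_z)f\|$. Hence $\|(\omega-S_z)^{-1}\|\le2/(|\omega|-1)$.

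Cauchy's formula on the circle $|\omega|=1+1/(T+1)$ now gives $\|S_z^T\|\le2e(T+1)$. Both $\lambda/\pi_0$ and $P_z\phi$ are bounded by constants, so $|F(z)|\le Ce^\ell$ on the unit disc.

It follows that the Taylor polynomial $G$ of $F'$ of degree $\lceil3\ell\rceil$ satisfies $|G-F'|\le Ce^\ell2^{-3\ell}\le C\xi$ for $|z|\le1/4$. On the real interval $|z|\le\ell^{-2}$, inequality (12) and Grönwall's inequality give $F(z)+\xi\le C(F(0)+\xi)$. Using (12) again, $|G|\le C\ell^2(F(0)+\xi)$ on this interval.

Bernstein's inequality for polynomials states that $|G'(0)|\le a^{-1}\deg(G)\max_{[-a,a]}|G|$. With $a=\ell^{-2}$ it gives
$$|F''(0)|=|G'(0)|\le C\ell^5(F(0)+\xi).\qquad∎$$
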